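# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE $L_1$-ERROR OF THE HISTOGRAM

Claude

*Autonomous unpublished manuscript*

**Summary.** Berlinet, Devroye and Györfi (1995) showed that the $L_1$ error of a histogram with cell width $h_n=cn^{-1/3}$ is asymptotically normal when the density $f$ is continuously differentiable on $\mathbb R$. We derive their theorem, with its centering and its variance, from Lindeberg's theorem and dominated convergence. The argument only requires that $f$ be differentiable almost everywhere on $\{f>0\}$, that $nh_n\to\infty$, and that $n^{1/3}h_n$ have a finite limit.

*AMS subject classifications:* Primary 62G07, Secondary 60F05, 62G20.

*Key words:* Histogram, $L_1$ error, central limit theorem, de-Poissonization.

## I. INTRODUCTION

At the cell width that gives a histogram its best rate of convergence, the bias and the random variation are of the same size. A limit law for the $L_1$ error must then account for both. This note gives an elementary proof of such a law.

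The observations $X_1,X_2,\ldots$ are independent, with law $\mu$ and density $f$ with respect to Lebesgue measure $\lambda$ on $\mathbb R$. For each $n$ the line is partitioned into intervals $A_{nj}$, $j\ge1$, of length $h_n$, and $j_n(x)$ is the index of the cell containing $x$. Put

$$f_{k,n}(x)=\frac{\#\{i\le k: X_i\in A_{n,j_n(x)}\}}{nh_n},\qquad k\ge0 .$$

The histogram is $f_n=f_{n,n}$, and $\|\cdot\|$ denotes the $L_1$ norm.

Beirlant, Györfi and Lugosi (1994) proved the asymptotic normality of $\|f_n-\mathrm Ef_n\|$. They Poissonized the sample size and returned to a fixed size by partial inversion of characteristic functions. This method was developed by Beirlant and Mason (1995), and applied to kernel estimates by Giné, Mason and Zaitsev (2003). Berlinet (1999) surveys the techniques of the field.

Berlinet, Devroye and Györfi (1995) treated the full error $\|f_n-f\|$. Besides partial inversion, their proof uses a truncation of the line, a piecewise linear approximation of $f$, a nonuniform Berry–Esseen inequality, and a second-difference estimate comparing the Poissonized and ordinary mean errors.

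We keep their Poissonization and their joint limit with the sample size, but need none of these five tools. They are replaced by two uses of the Lipschitz property of the error, which is also what underlies the concentration inequalities of Devroye (1991).

* The error in one cell is a Lipschitz function of the cell count, so its normalized variance is bounded by the mass of the cell. Dominated convergence then reduces the Poissonized problem to a calculation at a single point.
* The total error is a Lipschitz function of the sample size. It is therefore enough to condition the Poisson size to lie within $\varepsilon\sqrt n$ of $n$. This event has probability bounded away from zero, and conditioning on it transfers the limit law and the mean at the same time.

The principle behind the second step is old: a joint limit yields a conditional limit if the conditional laws depend regularly on the conditioning value. Steck (1957) used equicontinuity for this purpose, and Morris (1975) used that approach for multinomial sums. Nerman (1998) used monotonicity; see also Janson (2007). Lemma 3 below is an elementary Lipschitz instance of the principle and is proved directly.

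## II. MAIN RESULT

Throughout, $N$ is a standard normal random variable. As in Berlinet, Devroye and Györfi (1995), for $\alpha>0$ and $u\ge0$ let

$$\psi_\alpha(u)=u+\frac\alpha2\left[\left(1-\frac u\alpha\right)^+\right]^2,\qquad V(\alpha)=\operatorname{Var}\{\psi_\alpha(|N|)\}.$$

We also set $\psi_0(u)=u$, so that $V(0)=1-2/\pi$.

**Theorem 1.** *Suppose that $f$ is differentiable at $\mu$-almost every point, that $nh_n\to\infty$, and that $n^{1/3}h_n\to c\in[0,\infty)$. Then*

$$\sqrt n\,\bigl(\|f_n-f\|-\mathrm E\|f_n-f\|\bigr)/\sigma\xrightarrow{\mathcal L}\mathcal N(0,1),$$

*where*

$$\sigma^2=\int_{\{f>0\}}V\!\left(\frac{c^{3/2}|f'|}{2\sqrt f}\right)f\,\mathrm d\lambda\qquad\text{and}\qquad 0<\sigma^2\le1-\frac2\pi .$$

Taking $f$ continuously differentiable and $h_n=cn^{-1/3}$ with $c>0$ gives Theorem 1 of Berlinet, Devroye and Györfi (1995). As in that paper, nothing is assumed about the tails of $f$.

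## III. LEMMAS AND PROOFS

The hypotheses of Theorem 1 are in force from now on. We begin with two elementary facts. First, for $\alpha\ge0$ and $u\in\mathbb R$,

$$\psi_\alpha(|u|)=\frac12\int_{-1}^1|u-\alpha s|\,\mathrm ds. \tag{1}$$

Indeed, both sides equal $|u|$ if $|u|\ge\alpha$, and $(\alpha^2+u^2)/(2\alpha)$ otherwise. Second, $2\operatorname{Var}Y=\mathrm E(Y-Y')^2$ for an independent copy $Y'$ of $Y$, and hence

$$\operatorname{Var}G(Y)\le\operatorname{Var}Y\qquad\text{whenever $G$ is 1-Lipschitz.} \tag{2}$$

The function $\psi_\alpha$ is strictly increasing and 1-Lipschitz on $[0,\infty)$. Thus $0<V(\alpha)\le\operatorname{Var}|N|=1-2/\pi$, which proves the bounds on $\sigma^2$.

Let $N_n$ be a Poisson $(n)$ variable independent of the observations. Define

$$J_{k,n}=\sqrt n\,\|f_{k,n}-f\|,\qquad W_n=J_{N_n,n}-\mathrm EJ_{N_n,n},\qquad Z_n=\frac{N_n-n}{\sqrt n}.$$

The expectation is finite because $J_{k,n}\le\sqrt n(1+k/n)$.

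Write $p_{nj}=\mu(A_{nj})$. Cells with $p_{nj}=0$ almost surely contribute nothing, and we discard them. The numbers $P_{nj}$ of points among $X_1,\ldots,X_{N_n}$ that fall in $A_{nj}$ are independent Poisson $(np_{nj})$ variables. With $a_{nj}$ the midpoint of $A_{nj}$, set

$$\xi_{nj}=\frac{P_{nj}-np_{nj}}{\sqrt{np_{nj}}},\qquad b_{nj}(s)=\sqrt{\frac n{p_{nj}}}\,\Bigl(h_nf\bigl(a_{nj}+\tfrac{sh_n}2\bigr)-p_{nj}\Bigr),$$

$$G_{nj}(u)=\frac12\int_{-1}^1|u-b_{nj}(s)|\,\mathrm ds,\qquad \eta_{nj}=G_{nj}(\xi_{nj})-\mathrm EG_{nj}(\xi_{nj}).$$

The substitution $y=a_{nj}+sh_n/2$ gives

$$\sqrt n\int_{A_{nj}}\left|\frac{P_{nj}}{nh_n}-f(y)\right|\mathrm dy=\sqrt{p_{nj}}\;G_{nj}(\xi_{nj}).$$

These terms are nonnegative and add up to $J_{N_n,n}$, so we may center them one by one:

$$W_n=\sum_j\sqrt{p_{nj}}\,\eta_{nj},\qquad Z_n=\sum_j\sqrt{p_{nj}}\,\xi_{nj}. \tag{3}$$

Each $G_{nj}$ is 1-Lipschitz, so (2) yields

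$$\mathrm E\eta_{nj}^2\le\mathrm E\xi_{nj}^2=1. \tag{4}$$

In particular, both series in (3) converge in $L_2$, and $\mathrm EW_n^2\le1$.

**Lemma 1.** *Let $f$ be positive and differentiable at $x$, and put $\alpha=c^{3/2}|f'(x)|/(2\sqrt{f(x)})$. For fixed real $t$ and $v$, let $\zeta_{nj}=t\eta_{nj}+v\xi_{nj}$. Then, along $j=j_n(x)$,*

$$p_{nj}\to0,\qquad \mathrm E\zeta_{nj}^4=O(1),\qquad \mathrm E\zeta_{nj}^2\to t^2V(\alpha)+v^2 .$$

*Proof.* We omit the subscripts $n$ and $j$. Since $h\to0$ and $f$ is differentiable at $x$, uniformly for $|s|\le1$,

$$f(a+sh/2)=f(x)+f'(x)(a-x)+f'(x)sh/2+o(h).$$

The average of the left side over $s$ is $p/h$. Hence $p\sim hf(x)\to0$. Subtracting the average, we get

$$b(s)=\sqrt{\frac{nh^3}{p/h}}\left(\frac{f'(x)s}2+o(1)\right)\longrightarrow\frac{c^{3/2}f'(x)}{2\sqrt{f(x)}}\,s$$

uniformly in $s$. The sign of $f'(x)$ is immaterial in the integral over $[-1,1]$. So by (1), $G(u)\to\psi_\alpha(|u|)$ uniformly in $u\in\mathbb R$.

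Since $np\to\infty$, we have $\xi\xrightarrow{\mathcal L}N$, and therefore

$$tG(\xi)+v\xi\xrightarrow{\mathcal L}t\psi_\alpha(|N|)+vN .$$

The left side has bounded fourth moments, because $\mathrm E\xi^4=3+1/(np)$ and $0\le G(\xi)\le G(0)+|\xi|$ with $G(0)$ bounded. Consequently $\mathrm E\zeta^4=O(1)$, and the variances converge. The limiting variance is $t^2V(\alpha)+v^2$, since $\psi_\alpha(|N|)$ and $N$ are uncorrelated by symmetry. ∎

We shall use Lindeberg's theorem (Billingsley, 1995, Theorem 27.2) in the following form. Suppose that for each $n$ the variables $Y_{nj}$ are independent and centered, that $\sum_j\mathrm EY_{nj}^2\to\tau^2\in(0,\infty)$, and that $\sum_j\mathrm E\{Y_{nj}^2I_{[|Y_{nj}|>\varepsilon]}\}\to0$ for every $\varepsilon>0$. Then $\sum_jY_{nj}\xrightarrow{\mathcal L}\mathcal N(0,\tau^2)$. Infinite rows are allowed, since one can delete from the $n$-th row a tail of variance less than $1/n$.

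**Lemma 2.** *$(W_n,Z_n)\xrightarrow{\mathcal L}(\sigma N,Z)$, where $Z$ is standard normal and independent of $N$.*

*Proof.* Fix $(t,v)\ne(0,0)$. By (3), $tW_n+vZ_n=\sum_j\sqrt{p_{nj}}\,\zeta_{nj}$ is a sum of independent centered variables. By (4), $\mathrm E\zeta_{nj}^2\le(|t|+|v|)^2$ for all $n$ and $j$.

A sum with weights $p_{nj}$ is an integral with respect to $\mu$, and Lemma 1 applies at $\mu$-almost every $x$. Dominated convergence therefore gives

$$\sum_jp_{nj}\,\mathrm E\zeta_{nj}^2=\int\mathrm E\zeta_{n,j_n(x)}^2\,\mu(\mathrm dx)\to t^2\sigma^2+v^2 .$$

In the same way, writing $j=j_n(x)$ under the integral sign,

$$\sum_jp_{nj}\,\mathrm E\bigl\{\zeta_{nj}^2I_{[\sqrt{p_{nj}}|\zeta_{nj}|>\varepsilon]}\bigr\}\le\int\min\left\{(|t|+|v|)^2,\ \frac{p_{nj}\,\mathrm E\zeta_{nj}^4}{\varepsilon^2}\right\}\mu(\mathrm dx)\to0 .$$

Lindeberg's theorem and the Cramér–Wold device complete the proof. ∎

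We now return to the sample of size $n$, keeping the Poissonized centering for the moment.

**Lemma 3.** *Let $U_n=J_{n,n}-\mathrm EJ_{N_n,n}$. Then $\mathrm Eg(U_n)\to\mathrm Eg(\sigma N)$ for every 1-Lipschitz function $g:\mathbb R\to\mathbb R$, bounded or not.*

*Proof.* We have $\|f_{k,n}-f_{n,n}\|=|k-n|/n$, so the triangle inequality gives $|U_n-W_n|\le|Z_n|$. Fix $\varepsilon>0$ and let $B_n=\{|Z_n|\le\varepsilon\}$. The variable $U_n$ depends only on $X_1,\ldots,X_n$, so it is independent of $B_n$. Hence

$$\bigl|\mathrm Eg(U_n)-\mathrm E\{g(W_n)\mid B_n\}\bigr|=\bigl|\mathrm E\{g(U_n)-g(W_n)\mid B_n\}\bigr|\le\varepsilon . \tag{5}$$

By Lemma 2, and since $\mathrm P\{|Z|=\varepsilon\}=0$,

$$\mathrm P(B_n)\to\mathrm P\{|Z|\le\varepsilon\}>0\qquad\text{and}\qquad g(W_n)I_{B_n}\xrightarrow{\mathcal L}g(\sigma N)I_{[|Z|\le\varepsilon]}.$$

The variables $g(W_n)I_{B_n}$ are bounded in $L_2$ because $\mathrm EW_n^2\le1$, so their expectations converge too. As $N$ and $Z$ are independent, it follows that $\mathrm E\{g(W_n)\mid B_n\}\to\mathrm Eg(\sigma N)$. Now (5) gives

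$$\limsup_{n\to\infty}|\mathrm Eg(U_n)-\mathrm Eg(\sigma N)|\le\varepsilon,$$

and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 1.** Lemma 3 with bounded $g$ shows that $U_n\xrightarrow{\mathcal L}\sigma N$. With $g(u)=u$, it shows that $\mathrm EU_n\to0$. Therefore

$$\sqrt n\,\bigl(\|f_n-f\|-\mathrm E\|f_n-f\|\bigr)=U_n-\mathrm EU_n\xrightarrow{\mathcal L}\sigma N .\qquad∎$$

**Remark.** The sequence $J_{k,n}+k/\sqrt n$ is nondecreasing in $k$. Given Lemma 2, one could therefore also finish with Nerman's theorem and its companion result on moments (Janson, 2007, Corollary 2.4 and Theorem 2.6). Inequality (5) makes those results unnecessary here.
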